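# Decentralized Stability of Lossless Power Networks under Slow Drift and Locally Separated Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pates and Mallada gave a bus-by-bus multiplier test that certifies a linearised lossless power network for every fixed choice of line weights within local bounds. We show that, under a mild smoothness assumption on the bus models, the same test certifies stability while the network changes. The weights may drift slowly. Lines may also be switched in or out, provided any two switchings are simultaneous, or a dwell time apart, or a given number of hops apart. The drift rate, dwell time, hop distance and resulting gain bound depend only on bus-level constants, and not on the size, topology or connectivity of the network. The conclusion extends to every criterion that bounds the gain uniformly over fixed networks. Examples show that none of the three restrictions can be dropped.

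## 1. Introduction

As inverters displace synchronous machines, operators need stability rules that each device can check on its own. These rules must cope with a grid that does not hold still. Lines trip and reclose, microgrids leave and rejoin, and the sensitivity of each power flow moves with the dispatch.

Building on Brockett and Willems (1965) and Lestas and Vinnicombe (2006), Pates and Mallada (2016) proposed such a rule. If every bus passes a positive real test with a common multiplier, then every network respecting a local susceptance bound is stable. Pates and Mallada (2019) developed this into a synthesis method and proved a partial converse. Later certificates handle richer device and line models (Huang et al., 2024; Gorbunov et al., 2026; Hallinan and Lestas, 2026; Wang et al., 2026). These results certify one time-invariant configuration at a time. They do not cover a trajectory along which the configuration keeps changing, and varying a line weight can excite a parametric resonance (Chikmagalur and Bamieh, 2024).

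Two kinds of tool are available for changing networks. Circle criteria, such as that of Proskurnikov (2014) for identical agents, allow time-varying topologies but give up the dynamic multiplier. Frozen-time and dwell-time theorems (Desoer, 1969; Zames and Wang, 1991; Morse, 1996) apply to any stable family, but their bounds depend on the decay rate of the frozen systems. Here that rate can be of order $n^{-2}$ on a path of $n$ buses, and it vanishes when the network splits. A global dwell time would also force remote parts of a large grid to wait for one another.

In this paper we keep the multiplier and remove both obstacles. We work with the linearised lossless model, with time-varying weights and mildly smooth bus frequency responses (Section 2). We prove that the test of Pates and Mallada gives a size-independent gain bound whenever the weights drift slowly and *nearby* switchings respect a dwell time (Section 3). No connectivity is assumed. We then show that these restrictions are needed, and find the order of the tolerable drift rate for identical undelayed droop-controlled buses (Section 4).

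## 2. Input-output Model of a Changing Network

Let $V=\{1,\dots,n\}$ be the buses and $E$ the lines that may ever be in service. For $w\in\mathbb R_+^E$, let $L_w$ be the weighted Laplacian. A line out of service has weight zero. With bus dynamics $P=\operatorname{diag}(p_i)$ and weights $B(t)$, the model is

$$
\theta(t)=\theta_0+e(t)+\int_0^t\omega,\qquad \omega=P(d-y),\qquad y=L_{B(t)}\theta. \tag{1}
$$

Here $\theta$ and $\omega$ are the angles and frequencies, $y$ is the power drawn by the network, $d$ is a power disturbance and $e$ is an angle disturbance. The term $\theta_0+e$ also accounts for the initial states of the buses. For constant $B$ this is the model of Pates and Mallada (2016).

Each bus carries a constant $\gamma_i>0$. We scale $\theta_i,\theta_{0,i},e_i,\omega_i$ by $\sqrt{2/\gamma_i}$, and $y_i,d_i$ by $\sqrt{\gamma_i/2}$. **All signals in Section 3 are scaled in this way.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L_2$ norm and inner product, and $\|d\|_1=\int|d|$.

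### 2.1 Bus Dynamics

Scaling replaces $P$ by $\bar P=\operatorname{diag}(\bar p_i)$, where $\bar p_i=2p_i/\gamma_i$.

**Assumption 2.1.** There is a $\beta\ge1$ such that each $\bar p_i(s)=k_i+sq_i(s)$, where $\bar p_i,q_i\in H_\infty$ are real transfer functions and

$$
\beta^{-1}\le k_i\le\beta,\qquad \|\bar p_i\|_\infty,\ \|q_i\|_\infty\le\beta,\qquad |q_i(\mathrm j\nu)-q_i(\mathrm j\nu')|\le\beta|\nu-\nu'|.
$$

Such a $\beta$ exists whenever $p_i(0)>0$ and the impulse response of $p_i$ is a finite measure with finite second absolute moment. This includes stable rational models and exponentially stable delay models with positive static gain. We put $K=\operatorname{diag}(k_i)$ and $Q=\operatorname{diag}(q_i)$, so that $\bar P/s=K/s+Q$.

### 2.2 Network Dynamics

Orient the lines arbitrarily and define

$$
|w|_\gamma=\max_i\gamma_i\sum_j|w_{ij}|,\qquad (R_wx)_{ij}=\sqrt{w_{ij}/2}\,\big(\sqrt{\gamma_i}\,x_i-\sqrt{\gamma_j}\,x_j\big).
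$$

Scaling replaces $L_w$ by $\bar L_w=R_w^\top R_w$. Since $|R_wx|^2\le\sum_{\{i,j\}\in E}w_{ij}(\gamma_ix_i^2+\gamma_jx_j^2)$,

$$
0\le\bar L_w\le|w|_\gamma I. \tag{2}
$$

The susceptance bound $[L_w]_{ii}\le1/\gamma_i$ defines the set $\mathcal W_\gamma=\{w\ge0:|w|_\gamma\le1\}$.

**Assumption 2.2.** $B(t)$ takes values in a set $\mathcal W\subseteq\mathcal W_\gamma$ such that $w\in\mathcal W$ and $0\le w'\le w$ imply $w'\in\mathcal W$.

The main case is $\mathcal W=\mathcal W_\gamma$. The loop in (1) is a contraction on $e^{\sigma t}L_2$ for $\sigma>\beta$, so (1) is well posed.

**Definition 2.3.** Let $B$ be right continuous, with locally finitely many jumps, and absolutely continuous between them. It is *$(T,\ell,\rho)$-admissible* if:

1. $|\dot B(t)|_\gamma\le\rho$ almost everywhere;
2. whenever two lines, possibly equal, jump at times $t,t'$ with $0<|t-t'|<T$, their endpoints are at distance at least $\ell$ in the graph $(V,E)$.

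Jumps need not be small, and any number of lines may jump simultaneously.

### 2.3 Connection with the Power Flow Equations

Suppose the flows are $b_{ij}(t)\sin\theta_{ij}$, where $\theta_{ij}=\theta_i-\theta_j$. The difference of two trajectories $\theta,\theta'$ satisfies (1) exactly, with $d$ the difference of their injections and

$$
B_{ij}=b_{ij}\int_0^1\cos\big(u\theta_{ij}+(1-u)\theta'_{ij}\big)\,du .
$$

Let $b$ take values in $\mathcal W$ and be $(T,\ell,\rho/2)$-admissible. If both trajectories satisfy $|\theta_{ij}|\le\pi/2$ and $|\dot\theta_{ij}|\le\rho/2$ on the lines in service, then $B$ takes values in $\mathcal W$ and is $(T,\ell,\rho)$-admissible. Bounds for (1) therefore compare any two nonlinear trajectories that stay within these limits.

## 3. A Scalable Stability Criterion for Changing Networks

We first extend the fixed-network criterion, and then read the extension as a protocol.

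### 3.1 A Generalisation of the Fixed-Network Criterion

A function $g$ is positive real (PR) if it is analytic with nonnegative real part in $\operatorname{Re}s>0$, and real for $s>0$. It is strictly positive real (SPR) if $g(s-\epsilon)$ is PR for some $\epsilon>0$. Pates and Mallada (2016) assume a nonzero $h\in H_\infty$ such that

$$
sh(s)\ \text{is PR},\qquad h(s)\Big(\frac{\gamma_i}{2}s+p_i(s)\Big)\ \text{is SPR for every } i. \tag{3}
$$

They conclude that (1) has no poles in the closed right half plane for each constant $B\in\mathcal W_\gamma$.

We need to record the margin in this test. Let $\Omega=\{\operatorname{Re}s>0,\ |s|\le2\beta\}$, and let $\eta$ be PR with $|\eta|\le1$ on $\Omega$. Bus $i$ *has margin $\mu>0$* if

$$
\operatorname{Re}\big\{\eta(s)\big(1+\bar p_i(s)/s\big)\big\}\ge\mu\qquad\text{for all } s\in\Omega. \tag{4}
$$

A nonzero SPR function has positive real part on the compact closure of $\Omega$. Hence every bus that passes (3) has a positive margin for $\eta=sh/(2\beta\|h\|_\infty)$. The test of Pates and Mallada (2019) also implies (4), after normalising its multiplier.

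We say that the *frozen gain is at most $\kappa$* if, for every $w\in\mathcal W$, the matrix $\bar L_w(I+\bar P\bar L_w/s)^{-1}$ exists and has norm at most $\kappa$ throughout $\operatorname{Re}s>0$.

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold. There is a constant $C$, depending only on $\beta$, such that the following hold.*

*(i) If all buses have margin $\mu$ for a common $\eta$, then the frozen gain is at most $\max\{2,1/\mu\}$.*

*(ii) Suppose the frozen gain is at most $\kappa$, where $\kappa\ge1$, and let $\Lambda\ge C\kappa^4$ be an integer. Then for every $(\Lambda,2\Lambda,\Lambda^{-3})$-admissible $B$, every $\theta_0$, and all $e\in L_2$ and $d\in L_1\cap L_2$,*

$$
\sup_{t\ge0}|\theta(t)-e(t)|+\|\omega\|+\|y\|+\|R_B\theta\|\le\Lambda\big(|\theta_0|+\|e\|+\|d\|+\|d\|_1\big). \tag{5}
$$

*(iii) Conversely, if (5) holds for all constant $B\in\mathcal W$, then the frozen gain is at most $\Lambda$.*

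Thus the angles stay bounded apart from $e$, and the frequencies, powers and weighted angle differences are square integrable. The term $\|d\|_1$ is needed because an isolated bus integrates its disturbance.

Closing a line is not a small perturbation, since the angle across it may be large. The proof shows that the resulting transient is paid for by the decrease of a quadratic form that does not depend on the network. We then separate the switchings by a quadratic partition of unity, as in the IMS localisation of Schrödinger operators (Cycon et al., 1987). The angles themselves are not square integrable, so the partition is applied to their differences along lines.

**Proof.** Below, $c,c_0,c_1,c_2$ and the constants implied by $\lesssim$ depend only on $\beta$. The value of $c$ may change between lines.

*Step 1: fixed networks.* Fix $L=\bar L_w$ and $s$ with $\operatorname{Re}s>0$. Let complex vectors satisfy $\theta+\bar Py/s=e$ and $y=L\theta$. Then

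$$
y^*e=\theta^*(L-L^2)\theta+\sum_i(1+\bar p_i/s)|y_i|^2,
$$

and the first term is nonnegative by (2). For $s\in\Omega$, multiply by $\eta(s)$ and take real parts to get $\mu|y|\le|e|$. For $|s|>2\beta$ we have $|y|\le|\theta|\le|e|+|y|/2$. Taking $e=0$ shows that $I+\bar PL/s$ is invertible, and (i) follows.

For (iii), take $\theta_0=0$ and $d=0$. The map $e\mapsto y$ is causal and time invariant, with $L_2$ gain at most $\Lambda$. Its transfer function $G$ therefore satisfies $\|G\|_\infty\le\Lambda$, and equals $L(I+\bar PL/s)^{-1}$ for $\operatorname{Re}s>\beta$. By analytic continuation, $I-\bar PG/s$ inverts $I+\bar PL/s$ throughout $\operatorname{Re}s>0$, and the formula for $G$ holds there. It remains to prove (ii).

*Step 2: an energy balance.* Put $z=\theta_0+K\int_0^t(d-y)$, $v=\theta-z$, $f=Kd$ and $\tilde e=e+Qd$. With $R=R_{B(t)}$,

$$
\dot z=f-Ky,\qquad v=\tilde e-Qy,\qquad y=R^\top R\theta,\qquad\theta=z+v. \tag{6}
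$$

For $t<0$ set $B(t)=B(0)$, $z=(1+t)_+\theta_0$, $v=\tilde e=-z$, $f=\dot z$ and $y=\theta=0$. Then (6) holds on $\mathbb R$. If $F$ denotes the bracket on the right of (5), then $\|\tilde e\|+\|f\|+\|f\|_1\lesssim F$.

We may assume that $B$ vanishes for large $t$. Indeed, for any $t'\ge0$ we can replace $B(t)$ by $(1-\Lambda^{-3}(t-t'))_+B(t')$ for $t\ge t'$. This preserves admissibility, Assumption 2.2 and the solution up to $t'$. The general case follows by letting $t'\to\infty$.

The quantities

$$
N=\|\xi\|\ \text{ with }\ \xi=(Rz,v),\qquad J=\langle y,z\rangle,\qquad Z=\sup_t|z(t)|
$$

are now finite, and $|y|\le|R\theta|\le\sqrt2\,|\xi|$. Moreover,

$$
y^\top z=|Rz|^2+(Rv)^\top Rz\ge\tfrac12|Rz|^2-\tfrac12|v|^2,\qquad
\tfrac12\tfrac{d}{dt}\,z^\top K^{-1}z=z^\top K^{-1}f-y^\top z .
$$

Integration gives $N^2\le2J+2\|v\|^2$, $J\le cZF$ and $Z^2\lesssim ZF+N^2$. Hence

$$
N^2\le2J+2\|v\|^2,\qquad Z\lesssim N+F,\qquad J\le c(N+F)F. \tag{7}
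$$

The remaining task is to bound $\|v\|^2$ in terms of $J$.

*Step 3: approximate solutions with one switching.* The symbols in this step are independent of Step 2. Let $R$ equal $R_{w_-}$ before a time $t_0$ and $R_{w_+}$ afterwards, where $w_\pm\in\mathcal W$. Let $g$ and $v$ be compactly supported $L_2$ signals with values in $\mathbb R^E$ and $\mathbb R^V$. Suppose that $g$ is absolutely continuous, with square integrable derivative, on each side of $t_0$. Fix $0<\delta\le1$ and define

$$
y=R^\top(g+Rv),\qquad a=\dot g+RKy,\qquad b=v+Qy,
$$

$$
\mathcal E=\delta^{-1}\big(\|a\|^2+\|b\|^2\big)+\delta\big(\|g\|^2+\|v\|^2\big).
$$

We claim that

$$
\|v\|^2\le c_1\kappa^2\langle g+Rv,g\rangle+c_2\kappa^4\mathcal E. \tag{8}
$$

Note that $\|b\|^2$ and $\|a\|(\|g\|+\|v\|)$ are both at most $\mathcal E$. With $A=RKR^\top$, we have $0\le A\le\beta I$ and $\dot g=-A(g+Rv)+a$.

Let $\mathcal I$ be an interval on one side of $t_0$, with left endpoint $t_*$. On $\mathcal I$ write $g=g_1+g_2$, where

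$$
\dot g_1=-A(g_1+Rv),\quad g_1(t_*)=0,\qquad\dot g_2=-Ag_2+a,\quad g_2(t_*)=g(t_*+).
$$

Both $A(sI+A)^{-1}$ and $s(sI+A)^{-1}$ have $H_\infty$ norm at most one. Therefore $\|g_2\|_{\mathcal I}\le\|g\|+\|v\|$. With operators started at $t_*$, we also have

$$
y=Hv+R^\top g_2,\qquad H=sR^\top(sI+A)^{-1}R=L(I+KL/s)^{-1},\qquad\|H\|_\infty\le1,
$$

where $L=R^\top R$. Integrating $\frac12\frac{d}{dt}|g_2|^2=-|K^{1/2}R^\top g_2|^2+a^\top g_2$ gives

$$
\|R^\top g_2\|_{\mathcal I}^2\lesssim|g(t_*+)|^2+\mathcal E .
$$

On $\mathcal I$, the definition of $b$ reads $(I+QH)v=b-Q(y1_{t<t_*})-QR^\top g_2$. Since $I+QH=(I+\bar PL/s)(I+KL/s)^{-1}$,

$$
(I+QH)^{-1}=I-QL(I+\bar PL/s)^{-1},
$$

which has $H_\infty$ norm at most $1+\beta\kappa$. By causality,

$$
\|v\|_{\mathcal I}^2+\|y\|_{\mathcal I}^2\lesssim\kappa^2\big(|g(t_*+)|^2+\|y\|_{(-\infty,t_*)}^2+\mathcal E\big).
$$

Apply this first to $(t_*,t_0)$, with $t_*$ to the left of the supports, and then to $(t_0,\infty)$. With $g_+=g(t_0+)$ and some $c_0\ge1$, we obtain

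$$
\|v\|_{(-\infty,t_0)}^2+\|y\|_{(-\infty,t_0)}^2\lesssim\kappa^2\mathcal E,\qquad\|v\|^2\le c_0\kappa^2|g_+|^2+c_0\kappa^4\mathcal E. \tag{9}
$$

To bound $g_+$, let $\tau=2c_0\beta^2\kappa^2$ and put $\Pi=(I+\tau A)^{-1}$ for $t>t_0$. Since $\tau\Pi A=I-\Pi$,

$$
g^\top(g+Rv)=-\frac\tau2\frac{d}{dt}\big(g^\top\Pi g\big)+g^\top\Pi(g+Rv)+\tau g^\top\Pi a .
$$

Here $I\ge\Pi\ge I/(2\beta\tau)$. Also $K^{1/2}R^\top\Pi RK^{1/2}\le I/\tau$, so

$$
g^\top\Pi(g+Rv)\ge-\tfrac14v^\top R^\top\Pi Rv\ge-\frac{\beta}{4\tau}|v|^2 .
$$

For $t<t_0$ use $g^\top(g+Rv)\ge-|v|^2/4$ and the first bound in (9). Integration over $\mathbb R$ gives

$$
\langle g+Rv,g\rangle\ge\frac{|g_+|^2}{4\beta}-\frac{\beta}{4\tau}\|v\|^2-c\kappa^2\mathcal E .
$$

Substitute the resulting bound on $|g_+|^2$ into (9). The coefficient of $\|v\|^2$ on the right is $c_0\kappa^2\beta^2/\tau=1/2$. This proves (8) with $c_1=8\beta c_0$.

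*Step 4: localisation in a time window.* Return to the signals of Step 2 and put $\delta=1/\Lambda$. Fix $\sigma\in\mathbb R$. Let $\chi=\chi_\sigma$ equal $\sqrt{2/\Lambda}\sin(\pi(t-\sigma)/\Lambda)$ on the window $(\sigma,\sigma+\Lambda)$, and zero elsewhere.

Each line jumps at most once in the window. Replace its weight by its infimum on each side of that jump, or over the whole window if it has no jump. This gives piecewise constant weights $\underline B(t)\le B(t)$, which lie in $\mathcal W$. Since $B_{ij}-\underline B_{ij}$ is at most the integral of $|\dot B_{ij}|$ over the window, $|B-\underline B|_\gamma\le\delta^2$. Put $\underline R=R_{\underline B}$ and $\Delta=\bar L_{B-\underline B}$. By (2),

$$
R^\top R=\underline R^\top\underline R+\Delta,\qquad0\le\Delta\le\delta^2I,\qquad|\Delta\theta|^2\le\delta^2\,\theta^\top\Delta\theta\le\delta^2|R\theta|^2. \tag{10}
$$

Let $t_1,t_2,\dots$ be the distinct jump times in the window, and let $S_\alpha$ be the set of endpoints of the lines that jump at $t_\alpha$. These sets are at least $2\Lambda$ apart. For $\alpha\ge1$ put $\phi_\alpha(i)=\frac\pi2(1-\operatorname{dist}(i,S_\alpha)/\Lambda)_+$, and define

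$$
\psi_\alpha=\sin\phi_\alpha\quad(\alpha\ge1),\qquad\psi_0=\cos\sum_{\alpha\ge1}\phi_\alpha .
$$

The supports of the $\phi_\alpha$ are disjoint, and no line joins two of them. Summing over $\alpha\ge0$ from now on, we have $\sum\psi_\alpha^2=1$, and $\sum(\psi_\alpha(i)-\psi_\alpha(j))^2\le(\pi\delta/2)^2$ on every line.

Let $\psi_\alpha$ act by multiplication on bus signals, and by the factor $\psi_\alpha(i)$ on the line oriented from $i$ to $j$. The commutator $X_\alpha=\psi_\alpha\underline R-\underline R\psi_\alpha$ is given by

$$
(X_\alpha x)_{ij}=\sqrt{\gamma_j\underline B_{ij}/2}\,\big(\psi_\alpha(j)-\psi_\alpha(i)\big)x_j .
$$

Using $|\underline B|_\gamma\le1$, and the Cauchy–Schwarz inequality for the transpose, we get

$$
\sum|X_\alpha x|^2\le2\delta^2|x|^2,\qquad\sum|X_\alpha^\top g|^2\le2\delta^2|g|^2. \tag{11}
$$

Choose any $t_0$ in the window. For $\alpha\ge0$, let $R_\alpha$ equal $\underline R(t_\alpha-)$ before $t_\alpha$ and $\underline R(t_\alpha+)$ afterwards. The function $\psi_\alpha$ vanishes on $S_{\alpha'}$ for all $\alpha'\ge1$ with $\alpha'\ne\alpha$. Hence, throughout the window, $R_\alpha$ and $\underline R$ have the same row for every line that meets the support of $\psi_\alpha$.

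We can therefore apply Step 3 to $R_\alpha$ and the signals

$$
g_\alpha=\chi\psi_\alpha\underline Rz,\qquad v_\alpha=\chi\psi_\alpha v .
$$

Using the agreement of rows, (6) and (10), the associated quantities are

$$
\begin{aligned}
g_\alpha+R_\alpha v_\alpha&=\chi\big(\psi_\alpha\underline R\theta-X_\alpha v\big),\\
y_\alpha&=\chi\psi_\alpha y+\varepsilon_\alpha,\qquad\varepsilon_\alpha=\chi\big(X_\alpha^\top\underline R\theta-\underline R^\top X_\alpha v-\psi_\alpha\Delta\theta\big),\\
a_\alpha&=\psi_\alpha\underline R(\dot\chi z+\chi f)-\chi X_\alpha Ky+R_\alpha K\varepsilon_\alpha,\\
b_\alpha&=\psi_\alpha\big(\chi\tilde e+[Q,\chi]y\big)+Q\varepsilon_\alpha .
\end{aligned}
$$

Here $[Q,\chi]y=Q(\chi y)-\chi Qy$, and the diagonal operators $K$ and $Q$ commute with $\psi_\alpha$. By (10) and (11), $\sum\|\varepsilon_\alpha\|^2\lesssim\delta^2\|\chi\xi\|^2$. Also $\sum(\|g_\alpha\|^2+\|v_\alpha\|^2)\le\|\chi\xi\|^2$. Consequently $\sum\mathcal E_\alpha\lesssim\mathcal R_\sigma$, where

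$$
\mathcal R_\sigma=\delta\|\chi\xi\|^2+\delta^{-1}\big(\|\dot\chi\xi\|^2+\|[Q,\chi]y\|^2+\|\chi f\|^2+\|\chi\tilde e\|^2\big).
$$

Furthermore,

$$
\sum(g_\alpha+R_\alpha v_\alpha)^\top g_\alpha=\chi^2\Big(y^\top z-\theta^\top\Delta z-\sum(X_\alpha v)^\top\psi_\alpha\underline Rz\Big)\le\chi^2\big(y^\top z+\delta|\xi|^2\big).
$$

The inequality uses (11) and $-\theta^\top\Delta z=-z^\top\Delta z-v^\top\Delta z\le v^\top\Delta v/4$. Summing (8) over $\alpha$ now gives

$$
\|\chi_\sigma v\|^2\le c_1\kappa^2\int\chi_\sigma^2\,y^\top z\,dt+c\kappa^4\mathcal R_\sigma. \tag{12}
$$

*Step 5: integration over the windows.* For every $t$ we have $\int\chi_\sigma(t)^2d\sigma=1$ and $\int\dot\chi_\sigma(t)^2d\sigma=\pi^2\delta^2$. Plancherel's theorem in $t$ and $\sigma$, followed by the Lipschitz bound on $q_i$, gives

$$
\begin{aligned}
\int\|[Q,\chi_\sigma]y\|^2d\sigma&=\sum_i\iint|q_i(\mathrm j\nu+\mathrm j\zeta)-q_i(\mathrm j\nu)|^2\,|\hat\chi_0(\zeta)|^2\,|\hat y_i(\nu)|^2\,\frac{d\zeta\,d\nu}{4\pi^2}\\
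&\le\pi^2\beta^2\delta^2\|y\|^2 .
\end{aligned}\tag{13}
$$

Integrating (12) over $\sigma$ yields $\|v\|^2\le c_1\kappa^2J+c\kappa^4(N^2/\Lambda+\Lambda F^2)$. By (7),

$$
N^2\le c\kappa^2(N+F)F+c\kappa^4\big(N^2/\Lambda+\Lambda F^2\big).
$$

If $C$ is large enough then $c\kappa^4/\Lambda\le1/2$, and so $N\lesssim\kappa^2\Lambda^{1/2}F$.

Finally, $\|y\|\le\|R\theta\|\le\sqrt2N$ and $\|\omega\|\le\beta\|d-y\|$. For $t\ge0$ we have $\theta-e=z+x$, where $x=Q(d-y)$. Since $\dot x=(\bar P-K)(d-y)$, we have $\sup|x|^2\le2\|x\|\|\dot x\|\lesssim\|d-y\|^2$. Together with (7), this bounds the left side of (5) by $c\kappa^2\Lambda^{1/2}F$. That is at most $\Lambda F$ once $C$ is large enough. $\square$

**Remark.** The Lipschitz bound is used only in (13). If the functions $q_i(\mathrm j\nu)$ merely share a modulus of continuity, dominated convergence makes that integral at most $\delta^2\|y\|^2$ for a sufficiently long window $T\ge\Lambda$. The proof then gives (5) for $(T,2\Lambda,\delta^2/T)$-admissible networks. When $h$ is rational and $p_i\in H_\infty$, (3) forces $p_i$ to be analytic across the imaginary axis with $p_i(0)>0$. Then $q_i$ is bounded and uniformly continuous on the axis. For rational $h$ and a finite library of stable bus models, each used any number of times, (3) alone therefore suffices.

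### 3.2 A Plug and Play Interpretation

Suppose the operator publishes $(\eta,\mu,\beta)$. These determine $\Lambda$, and Theorem 3.1 justifies the following protocol.

1. Each bus verifies Assumption 2.1 and (4), and keeps its aggregate susceptance at most $1/\gamma_i$.
2. Each bus keeps $\gamma_i\sum_j|\dot B_{ij}|\le\Lambda^{-3}$.
3. A line may be switched if no line within $2\Lambda$ hops was switched during the preceding $\Lambda$ time units.

Each rule involves a neighbourhood of fixed radius. The total number of switchings per unit time may therefore grow with the network. Buses may be plugged in or unplugged, and islands may form and merge, without changing the constant in (5).

Part (ii) does not use the multiplier. Any other certificate that bounds the frozen gain over a class $\mathcal W$ satisfying Assumption 2.2 can replace (4). By part (iii), such a bound is also necessary.

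We have not optimised $C$ or the powers of $\kappa$, and expect them to be conservative. Cascades of nearby trips that violate the third rule are not covered.

## 4. Scalable Stability Analysis of Droop and iDroop

We first show why the restrictions are needed, and then give explicit constants for a simple bus model. The calculations in this section use unscaled signals.

**Proposition 4.1.** *Let a bus $(p,\gamma)$ satisfy Assumption 2.1, and suppose that $\gamma/2+\operatorname{Im}p(\mathrm j\nu)/\nu<0$ for some $\nu>0$. Then some finite network of copies of this bus, with smooth periodic weights in $\mathcal W_\gamma$, has an exponentially growing solution with $d=0$ and $e\in L_2$.*

**Proof.** By continuity, $\operatorname{Re}(p(s)/s)<-\gamma/2$ at $s=\epsilon+\mathrm j\nu$ for small $\epsilon>0$. Equivalently, $1+\gamma s/p(s)=re^{\mathrm j\varphi}$ with $0\le r<1$.

Choose a nonnegative cosine polynomial $\Phi(x)=1+2r\cos x+\cdots$, for example a convex combination of $1$ and a Fejér kernel. Take $n\ge\max\{3,\deg\Phi+2\}$, and put

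$$
x_k=\nu t+\frac{2\pi k}{n},\qquad B_{kl}=\frac{\Phi(x_k+x_l+\varphi)}{\gamma n},\qquad\theta_k=e^{\epsilon t}\cos x_k .
$$

Summing over all $l$, including $l=k$, gives $\gamma\sum_lB_{kl}=1$ and $\gamma\sum_lB_{kl}\cos x_l=r\cos(x_k+\varphi)$. Hence the line weights lie in $\mathcal W_\gamma$, and

$$
y_k=\sum_lB_{kl}(\theta_k-\theta_l)=\operatorname{Re}\Big\{-\frac{s}{p(s)}\,e^{st+2\pi\mathrm jk/n}\Big\}.
$$

Thus $\dot\theta=-Py$ on $\mathbb R$. By Assumption 2.1, the effect of $y1_{t<0}$ on the angles at times $t\ge0$ is a constant plus an $L_2$ signal. These supply $\theta_0$ and $e$ in (1). $\square$

Consider the delayed iDroop design of Pates and Mallada (2016),

$$
p(s)=\Big(s+0.1+e^{-s/2}\,\frac{1.3s+5.2}{s+8}\Big)^{-1},
$$

which they certify using (3) for $\gamma\ge0.18$. As $\nu\to0$, $\operatorname{Im}p(\mathrm j\nu)/\nu\to p'(0)=-121/90$. So for $0.18\le\gamma<121/45$, this design can be destabilised by moving smoothly through certified networks, and no circle criterion can certify it on all of $\mathcal W_\gamma$. Theorem 3.1 shows that a size-independent limit on the changes restores stability.

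One might hope that it is enough for each bus to limit its own switching. This fails even for the swing equation with droop control.

**Proposition 4.2.** *For every $T_0$ and every integer $\ell_0\ge1$, there is a $D>0$ with the following property. The bus $p=1/(s+D)$, $\gamma=1/2$, passes (3). Nevertheless, the gain in (5) is unbounded over drift-free path networks of these buses, with weights in $\mathcal W_\gamma$, in which each line jumps at most once, jumping lines are at least $\ell_0$ apart, and distinct jump times are at least $T_0$ apart.*

**Proof.** Take $h=1/(1+Ds/2)$. The second function in (3) is stable and has a positive limit at infinity. Its real part at $\mathrm j\nu$ is a positive multiple of $\nu^4+(D^2-4)\nu^2+8>0$. So (3) holds for every $D>0$.

Let $m=\ell_0+1$. Initially the lines $\{im,im+1\}$ with $i=3,5,7,\dots$ are open, and all other lines of the path have weight one. At time $k\tau$, $k\ge1$, open the line with $i=2k$ and close the line with $i=2k+1$. During $[k\tau,(k+1)\tau)$, the buses $2km+1,\dots,(2k+3)m$ then form an island. It is a path of $3m$ buses, with Laplacian $L_0$.

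If the initial state $x_0$ is supported on the first island, then the buses ahead of the current island are at rest. The state $(\theta,\dot\theta)$ of the island at time $k\tau$ is therefore $\mathcal M^kx_0$, where

$$
\mathcal M=\begin{bmatrix}S&0\\0&S\end{bmatrix}\exp\Big(\tau\begin{bmatrix}0&I\\-L_0&-DI\end{bmatrix}\Big).
$$

Here $S$ moves the last $m$ entries of a vector to the first $m$ places and sets the rest to zero.

First take $D=0$. The diagonal blocks of the exponential are bounded in $\tau$. The lower left block is $Y=-L_0^{1/2}\sin(\tau L_0^{1/2})$, and the upper right block is $\tau\mathbf 1\mathbf 1^\top/(3m)+O(1)$. Hence

$$
\operatorname{tr}\mathcal M^2=\frac{2\tau}{3m}\,\mathbf 1^\top SYS\mathbf 1+O(1).
$$

The function $\mathbf 1^\top SYS\mathbf 1$ is a finite sum of sines of multiples of $\tau$. The first and last $m$ buses are joined by a unique shortest path, of length $m+1$, so its Taylor coefficient at $\tau^{2m+1}$ is $1/(2m+1)!$. It is therefore nonzero, and being almost periodic it does not tend to zero.

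Choose $\tau\ge T_0$ with $|\operatorname{tr}\mathcal M^2|>6m$. Then the $6m\times6m$ matrix $\mathcal M$ has spectral radius greater than one, and this persists for small $D>0$. So $\mathcal M^kx_0$ is unbounded for some real $x_0$.

Now use paths of $(2k+3)m$ buses, with no switching after time $k\tau$. The right side of (5) does not depend on $k$. A uniform gain would bound $\sup|\theta|$ and $\|y\|$, and hence also $\sup|\dot\theta|$, because $\ddot\theta=-D\dot\theta-y$. This is a contradiction. $\square$

Thus neither the dwell time nor the hop distance can be chosen independently of the bus model.

Finally, consider undelayed droop and virtual inertia, $M_i\dot\omega_i=-D_i\omega_i-y_i$ with $\dot\theta=\omega$, where $M_i,D_i>0$ include the controller gains. A Lyapunov function of Lur'e–Popov type gives an explicit drift limit. Classical criteria for time-varying gains restrict $\dot B/B$ (Freedman and Zames, 1968). The following limit is on $\dot B$, so a line may be brought up from zero.

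**Proposition 4.3.** *Let the weights $B_{ij}\ge0$ be locally absolutely continuous, apart from locally finitely many downward jumps, with $\dot B_{ij}\le r_{ij}$ for constants $r_{ij}>0$. No upper bound on the weights is imposed. Put $r_i=\sum_jr_{ij}$. If some $\lambda>0$ satisfies*

$$
\lambda D_i-M_i-\tfrac13\lambda^3r_i>0\qquad\text{for every } i,
$$

*then every unforced solution is bounded and has $\omega\in L_2$. For identical buses, this holds if every $r_i<\frac49D^3/M^2$. Three identical buses can be destabilised with $r_i=9.6\,D^3/M^2$.*

**Proof.** Define

$$
U=\sum_i\Big[\frac{(D_i\theta_i+M_i\omega_i)^2}{2D_i}+\frac{M_i}{2}\Big(\lambda-\frac{M_i}{D_i}\Big)\omega_i^2\Big]+\frac\lambda2\sum_{\{i,j\}\in E}\frac{B_{ij}^2\,\theta_{ij}^2}{B_{ij}+\lambda r_{ij}} .
$$

The first sum is positive definite, and downward jumps do not increase $U$. The derivative of the first sum is $-y^\top\theta-\lambda y^\top\omega-\sum_i(\lambda D_i-M_i)\omega_i^2$.

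Fix a line and abbreviate $B=B_{ij}$, $x=\theta_{ij}$, $b=\lambda r_{ij}$ and $u=Bx/(B+b)$. Its total contribution to $\dot U$ is at most

$$
-\Big(B-\frac{bB(B+2b)}{2(B+b)^2}\Big)x^2-\lambda bu\dot x\le-\frac{3b}{2}u^2-\lambda bu\dot x\le\frac{\lambda^2b}{6}\dot x^2\le\frac{\lambda^3r_{ij}}{3}\big(\omega_i^2+\omega_j^2\big).
$$

Hence $\dot U\le-\sum_i(\lambda D_i-M_i-\lambda^3r_i/3)\omega_i^2$, which proves the first claim. For identical buses take $\lambda=3M/(2D)$.

For the last claim, rescale to $M=D=1$ and use the construction of Proposition 4.1 with $\gamma=1/4$ and $\nu=1.8$. Since $|1+\gamma\mathrm j\nu/p(\mathrm j\nu)|=|0.19+0.45\mathrm j|<1/2$, we have $r<1/2$ for small $\epsilon$. We may then take $\Phi=1+2r\cos x$ and $n=3$. Each bus has two lines, and each line has $|\dot B_{kl}|\le\frac43\cdot2\nu=4.8$. $\square$

For identical buses with unrestricted weights, the largest rate that all networks tolerate is therefore of order $D^3/M^2$. At fixed damping, adding virtual inertia reduces it.
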